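# Limits of asynchronous sampling in robust self-triggered DMPC for linear systems with local and global constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-triggered distributed model predictive control (DMPC) scheme of Li, Ma and Xu, subsystems that share a global constraint are resampled at common instants. We determine how much can be gained by dropping this rule, and whether the gain can be computed.

Let the constraints be convex and the disturbance sets symmetric. A fixed asynchronous schedule that samples each subsystem at rate at most $1/m$ tolerates at most $m$ times the disturbance tolerated with a common period $m$. For subsystems of order at most $n$ with no eigenvalue outside the unit circle, the largest gain is $\Theta(\min\{m,n^2\})$, uniformly in the numbers of subsystems and constraints.

Now let the global constraints be two-sided state constraints, and let the coupled outputs be resettable in one step. The least worst-case sampling cost of deterministic self-triggered or locally event-triggered control is then the value of a scheduling problem. Coming within a factor $\beta$ of this cost, with the disturbance bound divided by $\gamma$, takes polynomial time if $1/\beta+1/\gamma\le1$ and is NP-hard otherwise. For a fixed number of global constraints, both factors can be brought arbitrarily close to one in polynomial time.

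## 1. Introduction

We study $M$ linear subsystems

$$x^i(t+1)=A^ix^i(t)+B^iu^i(t)+w^i(t),\qquad w^i(t)\in\sigma\mathcal W^i,\tag{1}$$

$$x^i(t)\in\mathcal X^i,\qquad u^i(t)\in\mathcal U^i,\qquad i=1,\dots,M,\tag{2}$$

which interact only through the global constraint

$$\sum_{i=1}^M\big(\Psi_x^ix^i(t)+\Psi_u^iu^i(t)\big)\le\mathbf 1_p .\tag{3}$$

All sets are compact and convex and contain the origin, and $\mathcal W^i=-\mathcal W^i$. We call $\sigma>0$ the *disturbance level*.

Li, Ma and Xu (2020) control this network by combining open-loop tubes with the dual decomposition of Wang and Ong (2017). After $l$ open-loop steps they tighten (3) by

$$\epsilon(l)=\sum_i\|\Psi_x^i\|\,\bar w^i\sum_{j<l}\|A^i\|^j,$$

where $\bar w^i$ bounds $\|w^i\|$. Each subsystem outside its terminal set proposes a sampling interval of at most $N$ steps, and the shortest proposal is used by all of them. Their tubes therefore peak together. Sampling at different instants can lower the peak of the sum.

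Robust self-triggered control under constraints is treated by Brunner et al. (2016) and Gao et al. (2019), safe adaptive sampling by Schutz et al. (2026), and asynchronous DMPC by Wei et al. (2021). These works construct particular schemes. Bahraini et al. (2022) schedule subsystems that share a communication channel. The closest converse result is that of Antunes and Hespanha (2023), who show that event triggering cannot improve both the $\ell_2$ gain and the rate of optimal periodic control.

With one constraint and linearly growing tubes, our scheduling problem is a relative of warehouse lot scheduling. For that problem, Anily (1991) and Gallego et al. (1996) obtained the factor 2. Segev (2024) obtained $2-17/5000+\varepsilon$, and an approximation scheme for a fixed number of items. The tubes here are arbitrary nondecreasing vector functions, so those results do not apply.

The contributions are as follows.

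1) **Size of the gain.** For fixed schedules and arbitrary convex constraints, asynchrony gains at most a factor $m$ in disturbance level. Without eigenvalues outside the unit circle it gains $O(\min\{m,n^2\})$. Both bounds are sharp, the second up to an absolute constant.

2) **Many global constraints.** Under assumptions (A1)–(A2) below, we find the exact boundary $1/\beta+1/\gamma=1$ of polynomial-time design, unless P = NP. It is NP-hard even to tell whether synchronous sampling can be improved at all.

3) **Few global constraints.** Under the same assumptions, we give an approximation scheme for every fixed $p$ and arbitrary $M$.

Section 2 describes the schemes and the tubes. Section 3 constructs two kinds of schedules, and Section 4 proves the main results. Section 5 gives an example and Section 6 concludes.

**Notation.** Vector inequalities and absolute values are componentwise, $\mathbf 1=\mathbf 1_p$, and $\oplus$ is the Minkowski sum. Dropping the index $i$ denotes the stacked network. In statements about running time, the data are rational, the sets are polytopes, and $N$ is written in unary.

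Two longer proofs are placed in the appendices.

## 2. Preliminaries and properties of the tubes

A *scheme* consists of a known initial state, one sensor per subsystem, and a controller, all deterministic.

- At time $t$, sensor $i$ decides whether to broadcast $x^i(t)$. It may use its own state history and all earlier broadcasts. A broadcast is a *sample*.
- The input $u(t)$ is an arbitrary function of the broadcasts up to time $t$.
- Time $0$ counts as a sample of every subsystem, and consecutive samples of a subsystem are at most $N$ steps apart.

This covers self-triggered and locally event-triggered DMPC. Every measurement used for feedback counts as a sample.

A scheme is *safe at level $\sigma$* if (2) and (3) hold for all disturbances in (1). A sample of subsystem $i$ costs $c_i>0$. The *cost* of a scheme is its upper long-run cost per step in the worst case over disturbances. The *rate* of a subsystem is defined in the same way from its number of samples. A scheme is *synchronous* if all subsystems are sampled together. A *schedule* is a fixed periodic pattern of samples with gaps at most $N$.

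Parts of the paper use the following assumptions.

**(A1)** The global constraint is $\big|\sum_i\Psi^ix^i(t)\big|\le\mathbf 1_p$.

**(A2)** Gains $K^i$ with $\Psi^i(A^i+B^iK^i)=0$ are given. Let $\hat x^i$ be the nominal prediction from the latest sample. The loop $u^i=K^i\hat x^i$, started at the origin, satisfies (2) at level $1$ for every sampling sequence with gaps at most $N$.

The open-loop tube and its half-width in row $q$ of the constraint are

$$\mathcal R_l^i=\bigoplus_{j<l}(A^i)^j\mathcal W^i,\qquad e_q^i(l)=\max_{\xi\in\mathcal R_l^i}(\Psi^i\xi)_q .$$

For example, (A2) holds with $K^i=-A^i$ if $B^i=I$, $\mathcal X^i\supseteq\mathcal R^i_N$ and $\mathcal U^i\supseteq A^i\mathcal R^i_N$.

Let $s_i\le t$ be the latest sampling instant of subsystem $i$. Its *age* is $a^i(t)=t+1-s_i\in\{1,\dots,N\}$. A schedule is *admissible at level $\sigma$* if

$$\sigma\sum_{i=1}^Me^i(a^i(t))\le\mathbf 1\qquad\text{for all }t.\tag{4}$$

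This is the exact asynchronous form of the requirement $\epsilon(l)\le1$. Let $C(\sigma)$ be the least cost of an admissible schedule, or $\infty$ if there is none.

Schedules are closed walks in the finite graph of age vectors satisfying (4). Hence the minimum is attained, and no infinite walk in this graph has a smaller long-run cost.

**Lemma 2.1.** *Assume (A1).*

*(i) For every scheme that is safe at level $\sigma$, there is a disturbance sequence along which (4) holds. Hence its cost is at least $C(\sigma)$.*

*(ii) If (A2) also holds and $\sigma\le1$, every admissible schedule gives a safe scheme. Hence $C(\sigma)$ is the least cost of any safe scheme.*

*Proof.* (i) We fix the disturbances in stages. At stage $t$, the values of $w^i$ before $s_i$ are fixed and the later ones are free. We maintain the property that all choices of the free values give the same broadcasts up to time $t$. This is true at $t=0$.

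The inputs up to time $t$ are then determined. The free values move row $q$ of $\sum_i\Psi^ix^i(t+1)$ over an interval of half-length $\sigma\sum_ie_q^i(a^i(t))$. The interval lies in $[-1,1]$, which gives (4).

The decision of sensor $i$ at time $t+1$ depends only on its own free values. If some choice of $w^i(s_i),\dots,w^i(t)$ makes it broadcast, fix such a choice. Otherwise it is silent for every choice. The property now holds at stage $t+1$. Since gaps are bounded, every value is eventually fixed.

(ii) The local loops give

$$x^i(t+1)=(A^i+B^iK^i)\hat x^i(t)+\sum_{j<a^i(t)}(A^i)^jw^i(t-j),$$

and $\Psi^i$ annihilates the first term. The extra sample at time $0$ only lowers the ages. ∎

The next lemma is a discrete form of known Nikolskii-type inequalities for exponential sums (Borwein & Erdélyi, 2006; Erdélyi, 2017). Appendix A proves the form we need.

**Lemma 2.2.** *Let $A$ have order at most $n$ and spectral radius at most $1$, and put $\Lambda=72n^2$. For every $j\ge0$ there are real coefficients with*

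$$A^j=\sum_{s=0}^j\rho_{j,s}A^s,\qquad|\rho_{j,s}|\le\frac{\Lambda}{j+1}.\tag{5}$$

*Consequently, for every $m\ge1$,*

$$\mathcal R_m\subseteq\frac{2\Lambda+2}{m}\bigoplus_{l=1}^m\mathcal R_l .\tag{6}$$

The hardness results rest on the following theorem. The measure of a vertex set is its fraction of the total vertex weight.

**Lemma 2.3** (Guruswami & Lee, 2018). *For all integers $Q,m\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following cases for a $Qm$-uniform hypergraph.*

*(Y) The vertices have an $m$-colouring in which every hyperedge contains at least $Q-1$ vertices of each colour.*

*(N) Every vertex set of measure at least $\eta$ contains a hyperedge.*

## 3. Asynchronous schedules for the coupled constraints

In this section we assume (A1) and $C(1)<\infty$. The latter is equivalent to $\sum_ie^i(1)\le\mathbf 1$.

### 3.1. Individual periods

The first method rounds a linear program at a threshold, as Skutella (1998) does for the time–cost tradeoff problem.

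**Algorithm 1** (input $\gamma>1$).

1. Minimise $\sum_ic_i\pi_1^i$ subject to
$$\pi^i_1\ge\dots\ge\pi^i_N\ge0,\qquad\sum_l\pi^i_l=1,\qquad\sum_{i,l}\pi^i_le^i(l)\le\mathbf 1 .$$
2. Let $\tau_i$ be the largest index with $\sum_{l\ge\tau_i}\pi_l^i\ge1/\gamma$.
3. Sample subsystem $i$ with period $\tau_i$.

**Lemma 3.1.** *The resulting schedule is admissible at level $1/\gamma$ and costs at most $\frac{\gamma}{\gamma-1}C(1)$.*

*Proof.* The age frequencies of an optimal schedule are feasible for the program, so its value is at most $C(1)$. Monotonicity gives $e^i(\tau_i)\le\gamma\sum_l\pi_l^ie^i(l)$, which proves admissibility. Maximality of $\tau_i$ gives $\tau_i\pi^i_1\ge\sum_{l\le\tau_i}\pi_l^i>1-1/\gamma$, which bounds the cost. ∎

### 3.2. Nested schedules

The second method first allows (4) to fail at some instants and then removes those instants.

**Lemma 3.2** (Deletion). *Take a pattern of samples with period $T$, and a $T$-periodic set $G$ with $g\ge1$ instants per period. Move every sample to the first instant of $G$ not before it, and delete the instants outside $G$. The new pattern has period $g$ and no more samples per period. The new age at $t\in G$ is*

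$$|G\cap(t-a^i(t),t]|\le a^i(t).$$

*Proof.* The latest sample at or before $t$ moves to the first element of $G\cap(t-a^i(t),t]$. Earlier samples move no further than that, and samples after $t$ stay after $t$. ∎

Fix $\varepsilon\in(0,1)$. Let $k=\lceil8/\varepsilon\rceil$, let $H$ be the least power of two with $H\ge8pk^3$, and put $L=H^{2H}$.

Truncate every entry of $e^i$ at $2$, and set $e^i(l)=2\cdot\mathbf 1$ for $l>N$. If a pattern keeps all entries of $\sum_ie^i(a^i(t))$ below $2$, then its gaps are at most $N$ and the truncation has no effect on it.

For an *offset* $s\in\{1,\dots,H\}$, put

$$\Delta_0=1,\qquad\Delta_j=H^{2s}L^{j-1}\quad(j\ge1).$$

Let $J$ be least with $\Delta_J\ge HN$, so that $\Delta_J\le HLN$. Divide $\{0,\dots,\Delta_J-1\}$ into consecutive *level-$j$ blocks* of length $\Delta_j$. For $j\ge1$, each such block consists of at most $L$ blocks of level $j-1$, called its *cells*.

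A *plan* marks a set of cells for each subsystem in each block of each level $j\ge1$. The set must be empty or contain the first cell. A mark is a sample at the first instant of the cell. The *price* of a plan is the total cost of its marks.

In the level-$j$ block containing $t$, let $\nu_j^i(t)$ count the cells from the latest marked cell to the cell of $t$, both included. If subsystem $i$ has no mark in that block, put $\nu_j^i(t)=\Delta_j/\Delta_{j-1}$. Define the *charge*

$$\chi^i(t)=e^i(1)+\sum_{j=1}^J\Big[e^i\big(\nu_j^i(t)\Delta_{j-1}\big)-e^i(\Delta_{j-1})\Big].\tag{7}$$

When the plan is repeated periodically,

$$e^i(a^i(t))\le\chi^i(t).\tag{8}$$

To see this, let $j$ be the lowest level whose block at $t$ has a mark. Then $a^i(t)\le\nu^i_j(t)\Delta_{j-1}$. The terms of (7) up to level $j$ telescope to $e^i(\nu^i_j(t)\Delta_{j-1})$, and the others are nonnegative. If there is no such level, then $\chi^i(t)=2\cdot\mathbf 1$.

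Each term of (7) depends on one level only. We can therefore optimise level by level without knowing which time scale suits each subsystem.

**Lemma 3.3.** *For some offset there is a plan with $g\ge1$ instants satisfying $\sum_i\chi^i(t)\le(1+1/k)\mathbf 1$, and with price at most $(1+\varepsilon)C(1)\,g$.*

The proof is in Appendix B.

**Algorithm 2** (input $\varepsilon$).

1. For each offset, round every term of (7) up to a multiple of $\zeta=1/(kM(J+1))$. Call an instant *good* if the rounded charges sum to at most $(1+2/k)\mathbf 1$.
2. Over all offsets, all $g\ge1$ and all plans with at least $g$ good instants, minimise the price divided by $g$.
3. Repeat the best plan periodically, and apply Lemma 3.2 with $G$ the set of good instants.

## 4. Main limits on improving the synchronous rule

We first bound the gain in disturbance level.

**Theorem 4.1** (Largest gain). *Let $2\le m\le N$. Suppose that a scheme is safe at level $\sigma$ and samples every subsystem at rate at most $1/m$. Assume one of the following.*

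*(a) The scheme follows a schedule.*

*(b) Assumptions (A1) and (A2) hold, and $\sigma\le1$.*

*Then some synchronous scheme with period $m$ is safe at level $\sigma/m$, possibly from another initial state. If every $A^i$ has order at most $n$ and spectral radius at most $1$, such a scheme also exists at level $\sigma/(436n^2)$.*

*Proof.* We begin with case (a).

*Step 1: averaging over shifts.* Let $T$ be a period of the schedule that is divisible by $m$. For each $h=0,\dots,T-1$, take a copy of the closed loop that has run for $h$ steps without disturbance, and restart its clock.

Fix $i$ and $t$. In at most $(d-1)T/m$ copies is subsystem $i$ sampled during $t+1,\dots,t+d-1$. Sort the copies by the time of the next sample of $i$, and split them into $m$ equal groups. In group $d$, that sample does not occur before $t+d$.

Let $v_1,\dots,v_m$ be sequences in $\mathcal W$. In the copies of group $d$, apply the disturbance $\sigma v_d^i(t)$ to subsystem $i$ at time $t$. The average $(x_v,u_v)$ of all copies has these properties:

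- It is a trajectory of (1) with disturbance $\frac\sigma m\sum_dv_d$, from an initial state independent of $v$.
- It satisfies (2) and (3), by convexity.
- The input $u_v(t)$ depends on $v_d(s)$ only for $s\le t-d$.

Using $v_m$ alone gives a control law that is safe at level $\sigma/m$, and whose input at time $t$ uses only disturbances up to time $t-m$.

*Step 2: an admissible tube.* Let $(\bar x(t),\bar u(t))$ be the trajectory with $v=0$, read at time $t+m$. Changing $v_d$ during the preceding $d-1$ steps does not change any input up to that time. Hence $(\bar x(t)+\xi,\bar u(t))$ satisfies the constraints for all

$$\xi\in\sigma\mathcal S,\qquad\mathcal S=\frac1m\bigoplus_{l=1}^{m-1}\mathcal R_l .\tag{9}$$

*Step 3: replacing an old disturbance by more recent ones.* Assume the spectral condition. By (5),

$$(A^i)^{m-1}=\sum_{d=1}^m\rho^i_d(A^i)^{d-1},\qquad|\rho^i_d|\le\Lambda/m .$$

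Put $\sigma'=\sigma/(6\Lambda+4)$ and $\lambda=\Lambda/(6\Lambda+4)$. Let the true disturbance $w$ take values in $\sigma'\mathcal W$, with $w(t)=0$ for $t<0$. Define

$$v_d^i(t)=\frac{m\rho_d^i}{\lambda\sigma}\,w^i(t-m+d)\in\mathcal W^i .$$

Apply $u=\lambda u_v+(1-\lambda)\bar u$ from the initial state $\lambda x_v(0)+(1-\lambda)\bar x(0)$. Again $u(t)$ uses $w$ only up to time $t-m$.

The difference $\xi=x-\lambda x_v-(1-\lambda)\bar x$ satisfies

$$\xi^i(t)=\sum_{j\ge0}\Big((A^i)^j-\sum_{d\ge m-j}\rho_d^i(A^i)^{j-m+d}\Big)w^i(t-1-j),$$

where $d$ ranges within $\{1,\dots,m\}$. The bracket vanishes for $j\ge m-1$. By (6), applied with $m-1$, we have $\mathcal R_{m-1}\subseteq(4\Lambda+4)\mathcal S$. Therefore

$$\xi(t)\in\sigma'(\mathcal R_{m-1}\oplus\Lambda\mathcal S)\subseteq\sigma'(5\Lambda+4)\mathcal S=(1-\lambda)\sigma\mathcal S .$$

By (9), $(x,u)$ is a convex combination of two pairs satisfying the constraints. Also $6\Lambda+4\le436n^2$.

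*Step 4: periodic implementation.* In both laws, the inputs during $[hm,(h+1)m)$ use only disturbances before $hm$. At each multiple of $m$, the controller chooses any allowed disturbances for the past period that explain the measured state, and uses them in place of the true ones. They lead to the same current state, so safety is preserved. This proves case (a).

In case (b), take the disturbance sequence of Lemma 2.1(i). For $l\le m$, the lower frequency of instants with $a^i(t)\ge l$ is at least $1-(l-1)/m$. Averaging (4) over time gives

$$\frac\sigma m\sum_i\sum_{l=1}^me^i(l)\le\mathbf 1 .$$

Thus $\frac\sigma m\sum_ie^i(m)\le\mathbf 1$. Under the spectral condition, (6) also gives $\frac{\sigma}{2\Lambda+2}\sum_ie^i(m)\le\mathbf 1$. Lemma 2.1(ii) completes the proof. ∎

The remaining lower bounds use copies of one subsystem with $B=I$, a scalar output $\psi x$, and local constraints wide enough for (A2). Write

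$$\phi(l)=\max_{\xi\in\mathcal R_l}\psi\xi,\qquad\bar\phi=\frac1m\sum_{l=1}^m\phi(l).$$

**Theorem 4.2** (Sharpness). *Let $2\le m\le N$. There are networks of $m$ identical subsystems, satisfying (A1)–(A2) with $p=1$, with the following property. A schedule of rate $1/m$ is safe at level $1$, while no synchronous scheme of rate at most $1/m$ is safe above level $1/\kappa$. One can take*

*(i) $\kappa=m(1-1/\alpha)$, for scalar subsystems with $A=\alpha>1$;*

*(ii) $\kappa=\min\{m,n^2\}/5000$, for $A$ a Jordan block of order $n$ with eigenvalue $1$.*

*Proof.* Impose $|\sum_i\psi x^i|\le m\bar\phi$. Sampling one subsystem per step in rotation is admissible at level $1$. A synchronous scheme of rate at most $1/m$ has a gap of at least $m$ along every trajectory. By Lemma 2.1(i), its level is at most $\bar\phi/\phi(m)$. It remains to show that $\phi(m)/\bar\phi\ge\kappa$.

(i) Take $\psi=1$ and $\mathcal W=[-1,1]$. Then $\phi(l)\ge\alpha\phi(l-1)$, so $m\bar\phi\le\phi(m)/(1-1/\alpha)$.

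(ii) Let $b$ be the last basis vector. By choice of $\psi$, the sequence $\psi A^jb$ can be any polynomial in $j$ of degree less than $n$. Put $y=m-1-j=m\sin^2\vartheta$ and $r=2\lfloor(n-1)/6\rfloor+1\ge n/6$. Choose the Jackson-type kernel

$$f(y)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^6 .$$

Since $r$ is odd, this is a polynomial in $y$ with rational coefficients, of degree $3(r-1)<n$.

For $0\le y\le m-1$ we have $0\le f(y)\le\min\{1,(m/(r^2y))^3\}$. If $y\le m/r^2$, then $r\vartheta\le\pi/2$, so $f(y)\ge(2/\pi)^6\ge1/16$. With $Y=\max\{1,m/r^2\}$, it follows that

$$\sum_{y=0}^{m-1}f(y)\ge\frac Y{16},\qquad\sum_{y=0}^{m-1}(y+1)f(y)\le(Y+1)^2+2Y^3\sum_{y>Y}y^{-2}\le8Y^2 .$$

Take $\mathcal W=[-b,b]\oplus[-\delta,\delta]^n$. As $\delta\to0$,

$$\frac{\phi(m)}{\bar\phi}\to\frac{m\sum_yf(y)}{\sum_y(y+1)f(y)}\ge\frac m{128Y}\ge\frac{\min\{m,n^2\}}{4608}.$$

A small $\delta>0$ gives the claim. ∎

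We next ask whether the gain can be found efficiently.

**Lemma 4.3.** *Fix a subsystem as above with $\phi(1)>0$, integers $2\le m\le N$, and a rational $\eta\in(0,1)$. Consider networks of its copies that satisfy (A1)–(A2), $\sum_ic_i=1$ and $C(1)<\infty$. It is NP-hard to distinguish the following cases.*

*(Y) A schedule of cost $1/m$ is admissible at level $1$.*

*(N) Whenever $1\le l<N$ and $\sigma\phi(l+1)>(1+\eta)\bar\phi$, we have $C(\sigma)\ge(1-\eta)/l$.*

*In the networks constructed, the common period $m$ is admissible exactly up to the level $\sigma_0=(1+\eta)\bar\phi/\phi(m)$.*

*Proof.* Apply Lemma 2.3 with $Q\ge m/\eta$. Use one subsystem per vertex, with $c_i$ equal to its measure. For each hyperedge $S$, impose

$$\Big|\sum_{i\in S}\psi x^i\Big|\le(1+\eta)Qm\bar\phi .$$

Since $|S|=Qm$ and $\phi(1)\le\bar\phi$, the formula for $\sigma_0$ holds and $C(1)<\infty$.

In case (Y), sample colour $h$ at the times congruent to $h$ modulo $m$. At every instant the colours have ages $1,\dots,m$ in some order. Using $\phi(m)\le m\bar\phi$, the tubes in any row sum to at most

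$$(Q-1)m\bar\phi+m\phi(m)\le(Q+m)m\bar\phi\le(1+\eta)Qm\bar\phi .$$

In case (N), take a schedule admissible at level $\sigma$. At every instant, the subsystems of age greater than $l$ contain no hyperedge, since its row would violate (4). They therefore have measure less than $\eta$. Every window of $l$ steps then contains samples of total cost at least $1-\eta$. ∎

**Theorem 4.4** (Beating the common period is hard). *Fix a subsystem and integers $m,N$ as in Lemma 4.3, and let $1<\kappa<\phi(m)/\bar\phi$. For networks of its copies under (A1)–(A2), with $p$ part of the input, it is NP-hard to distinguish the following cases.*

*(i) A schedule with the same cost as the common period $m$ tolerates $\kappa$ times as large a disturbance.*

*(ii) No scheme with at most that cost tolerates any larger disturbance.*

*Proof.* Choose $\eta<1/m$ with $\kappa\sigma_0\le1$. Case (Y) gives (i). In case (N), take $l=m-1$. For every $\sigma>\sigma_0$ we obtain $C(\sigma)\ge(1-\eta)/(m-1)>1/m$. Lemma 2.1(i) gives (ii). ∎

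This applies to both families in Theorem 4.2. It also applies to scalar integrators, for which $\phi(m)/\bar\phi=2m/(m+1)$.

**Definition 4.5.** A *$(\beta,\gamma)$-design* is a polynomial-time algorithm whose input is a network satisfying (A1)–(A2) with $C(1)<\infty$. It returns a scheme that is safe at level $1/\gamma$, together with a valid upper bound on the cost of that scheme. This bound must be at most $\beta C(1)$.

By Lemma 2.1, the benchmark $C(1)$ is the optimum over all schemes of Section 2.

**Theorem 4.6** (Exact boundary). *Let $\beta,\gamma\ge1$ be rational, and let $p$ be part of the input.*

*(i) If $1/\beta+1/\gamma\le1$, Algorithm 1 is a $(\beta,\gamma)$-design.*

*(ii) If $1/\beta+1/\gamma>1$, no $(\beta,\gamma)$-design exists unless P = NP. This holds even for identical, fully actuated subsystems whose order and horizon depend only on $\beta$ and $\gamma$.*

*Proof.* Part (i) follows from Lemmas 3.1 and 2.1(ii).

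For (ii), choose integers $1\le d<m=N$ with $1-1/\gamma<d/m<1/\beta$. Let $A$ be the shift on $\mathbb R^{d+1}$ that moves each coordinate to the next and discards the last. Let $\psi x$ be the last coordinate, and take $\mathcal W=[-1,1]\times[-\delta,\delta]^d$. Then

$$\phi(l)=l\delta\quad(l\le d),\qquad\phi(l)=1+d\delta\quad(l>d),$$

so $\bar\phi\le1-d/m+d\delta$. Choose $\delta,\eta>0$ so small that $(1+\eta)\bar\phi<1/\gamma$ and $(1-\eta)/d>\beta/m$.

In case (Y) of Lemma 4.3, a design returns a bound of at most $\beta/m$. In case (N), taking $l=d$ gives $C(1/\gamma)>\beta/m$. By Lemma 2.1(i), every valid bound then exceeds $\beta/m$. The design would distinguish the two cases. ∎

This barrier needs an unbounded number of global constraints.

**Theorem 4.7** (Fixed number of constraints). *For every fixed $p$ and rational $\varepsilon\in(0,1)$, Algorithm 2 with the local loops of (A2) is a $(1+\varepsilon,1+\varepsilon)$-design.*

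*Proof.* Rounding adds at most $1/k$ to each entry of the total charge. The instants counted in Lemma 3.3 are therefore good, and step 2 finds a ratio of at most $(1+\varepsilon)C(1)$.

By (8) and Lemma 3.2, step 3 returns a pattern whose cost is at most this ratio and whose tubes sum to at most $(1+2/k)\mathbf 1$. It is a schedule admissible at level $1/(1+\varepsilon)$, and Lemma 2.1(ii) applies.

It remains to carry out step 2 in polynomial time. Let $\mathcal G=\zeta\mathbb Z^p\cap[0,2]^p$, with sums truncated at $2$. This grid has polynomial size.

Consider a level-$j$ block with $\ell\le L$ cells. Let $F_j(b_1,\dots,b_\ell)$ be the least price of marks in this block whose rounded level-$j$ terms, summed over the subsystems, equal $b_1,\dots,b_\ell\in\mathcal G$ in the respective cells. The table has at most $|\mathcal G|^L$ entries. It is computed by adding one subsystem at a time, each with at most $2^L$ choices.

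Let $V_j(b,g)$ be the least price of marks of levels at most $j$ that makes at least $g$ instants of a level-$j$ block good, when all other terms contribute $b\in\mathcal G$. We have $V_0(b,0)=0$. Also $V_0(b,1)=0$ if $b\le(1+2/k)\mathbf 1$, and $V_0(b,1)=\infty$ otherwise. For $j\ge1$,

$$V_j(b,g)=\min_{\substack{b_1,\dots,b_\ell\in\mathcal G\\ g_1+\dots+g_\ell=g}}\Big\{F_j(b_1,\dots,b_\ell)+\sum_{h=1}^\ell V_{j-1}(b+b_h,g_h)\Big\},$$

where $0\le g_h\le\Delta_{j-1}$. Since $H$ and $L$ are constants and $\Delta_J\le HLN$, all tables take polynomial time. Finally, minimise $V_J(b_0,g)/g$ over $g\ge1$ and the offsets, where $b_0$ is the sum of the rounded vectors $e^i(1)$. ∎

## 5. Numerical example

Take four scalar subsystems $x^+=2x+u+w$ with $|w|\le\sigma$, $|x|\le15$, $|u|\le30$ and $c_i=1$. The tube half-widths are $\phi(1),\dots,\phi(4)=1,3,7,15$.

First let $N=4$ and impose $|\sum_ix^i|\le26$. At level $1$, a synchronous scheme cannot use a gap of $3$, because $4\cdot7>26$. Its least cost is therefore $2$. Sampling in rotation gives the sum $1+3+7+15=26$ and the optimal cost $1$. At that cost, synchronous sampling tolerates only level $26/60$.

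Next let $N=2$ and impose $|x^i+x^j|\le4$ on the edges of a graph. At level $1$, condition (4) says that the unsampled subsystems form an independent set at every step. Thus $C(1)=2$ for the 4-cycle and $C(1)=3$ for the complete graph. In both cases synchronous sampling costs $4$, and the program in Algorithm 1 has value $2$. Average tube sizes do not distinguish the two networks, which is the effect used in Lemma 4.3.

## 6. Conclusions

For fixed schedules, abandoning the common sampling instant can enlarge the tolerable disturbance by a factor approaching the period $m$, and by no more. Without eigenvalues outside the unit circle, the largest factor is $\Theta(\min\{m,n^2\})$. Under (A1)–(A2), the same limits hold for all the triggered schemes considered here. In that class, efficient design stops at $1/\beta+1/\gamma=1$ unless P = NP, while a fixed number of global constraints allows arbitrary accuracy.

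We make no claim about state-dependent triggering in networks that violate (A1), and only the lower bound of Lemma 2.1(i) covers such triggering when (A2) fails. The exponent in the running time of Algorithm 2 is very large, so Algorithm 1 is the practical one. The results concern constraint satisfaction and sampling, not the quadratic cost or the number of ADMM iterations.

## Appendix A. Proof of Lemma 2.2

We may assume that $A$ has order $n$. Let $\mathcal F$ be the space of real sequences $f(s)=\operatorname{tr}(ZA^s)$, where $Z$ ranges over real matrices. It is invariant under forward shifts and has dimension at most $n$. Each of its elements is determined by its first $n$ values.

*Step 1: doubling the window.* Let $\mu_1,\dots,\mu_n$ lie in the closed unit disc. By Newton interpolation, the remainder of $z^h$ modulo $\prod_i(z-\mu_i)$ is

$$\sum_{l<n}d_l\prod_{i\le l}(z-\mu_i),$$

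where $d_l$ is the complete homogeneous symmetric polynomial of degree $h-l$ in $\mu_1,\dots,\mu_{l+1}$. Thus $|d_l|\le\binom hl$, and the coefficients of the remainder have absolute sum at most $3^h$.

Apply this to the characteristic polynomial of $A^g$. For $f\in\mathcal F$ and $0\le r<g$,

$$|f(r+gh)|\le3^h\max_{l<n}|f(r+gl)| .$$

Summing squares over $h<2n$ and $r<g$ gives, for $T=ng$,

$$\sum_{s<2T}f(s)^2\le81^n\sum_{s<T}f(s)^2 .\tag{A.1}$$

*Step 2: the last point of a window.* For $T\ge n$, let $G_T$ be the matrix of the positive definite form $\sum_{s<T}f(s)^2$ in a fixed basis of $\mathcal F$. Put

$$\lambda_T=\max_{f\ne0}\frac{f(T-1)^2}{\sum_{s<T}f(s)^2}.$$

Shift invariance makes $\lambda_T$ nonincreasing. The matrix determinant lemma gives $\det G_{T-1}/\det G_T=1-\lambda_T$ for $T>n$. For $T=ng$, (A.1) therefore yields

$$81^{-n^2}\le\frac{\det G_T}{\det G_{2T}}=\prod_{t=T+1}^{2T}(1-\lambda_t)\le e^{-T\lambda_{2T}} .$$

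For any $T'\ge2n$, take $T=n\lfloor T'/(2n)\rfloor\ge T'/4$. Since $4\ln81<18$, we obtain

$$f(T'-1)^2\le\frac{18n^2}{T'}\sum_{s<T'}f(s)^2 .\tag{A.2}$$

For $1\le T'<2n$ this inequality is trivial.

*Step 3: passing to absolute values.* Put $S=\sum_{s\le j}|f(s)|$ and $\mu=\max_{t\le j}(t+1)|f(t)|$. For $t\le j$, apply (A.2) to the window $\lfloor(t+1)/2\rfloor\le s\le t$. It has at least $(t+1)/2$ points, and $|f(s)|\le2\mu/(t+1)$ on it. Hence

$$(t+1)^2f(t)^2\le72n^2\mu S .$$

Maximising over $t$ gives $\mu\le\Lambda S$, so $|f(j)|\le\Lambda S/(j+1)$.

By the Hahn–Banach theorem, the functional $f\mapsto f(j)$ extends to $\ell_1(\{0,\dots,j\})$ with norm at most $\Lambda/(j+1)$. Since $Z$ is arbitrary, its coefficients satisfy (5).

*Step 4: the tube inclusion.* Write

$$\mathcal T=\frac1m\bigoplus_{l=1}^m\mathcal R_l=\bigoplus_{s<m}\frac{m-s}mA^s\mathcal W .$$

The summands $A^j\mathcal W$ of $\mathcal R_m$ with $j\le m/2$ add up to a subset of $2\mathcal T$. Expand each remaining summand by (5). Its coefficients are at most $2\Lambda/m$ in absolute value, and $A^s$ occurs in at most $m-s$ expansions. Since $\mathcal W$ is symmetric and convex, these summands add up to a subset of $2\Lambda\mathcal T$. This proves (6). ∎

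## Appendix B. Proof of Lemma 3.3

*Step 1: creating slack in the ages.* Take an optimal schedule with a period divisible by $k$, and delete the multiples of $k$ by Lemma 3.2. An age $a$ falls by at least $\lfloor a/k\rfloor$. The new schedule has cost $C'\le\frac k{k-1}C(1)$, and its ages satisfy

$$\sum_ie^i\big(a^i(t)+\lfloor a^i(t)/k\rfloor\big)\le\mathbf 1 .\tag{B.1}$$

Shift this schedule by a uniformly random number of steps within its period. Let $1/\tau_i$ be the rate of subsystem $i$, and put $\bar e^i=\mathbb E\,e^i(a^i(t))$. Then $1\le\tau_i\le N$ and $\sum_i\bar e^i\le\mathbf 1$.

Each age has frequency at most $1/\tau_i$, so $\mathbb P(a^i(t)\le y)\le y/\tau_i$. In particular $a^i(t)>\tau_i/2$ with probability at least $1/2$. Hence

$$e^i(l)\le2\bar e^i\qquad\text{for all integers }1\le l\le\tau_i/2 .\tag{B.2}$$

*Step 2: choosing the offset.* We use the shifting technique of Hochbaum and Maass (1985). Call $i$ *borderline* if $\Delta_j/H<\tau_i<H\Delta_j$ for some $j\ge1$.

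The intervals $(H^{2u-1},H^{2u+1})$ are disjoint, and $\Delta_j=H^{2u}$ with $u\equiv s\pmod H$. Each subsystem is therefore borderline for at most one offset. Choose an offset whose borderline set $\mathcal B$ satisfies

$$\sum_{i\in\mathcal B}\Big(\frac{c_i}{\tau_iC'}+\mathbf 1^\top\bar e^i\Big)\le\frac{p+1}H .\tag{B.3}$$

*Step 3: the plan.* Each subsystem receives one active level $j$. It has no marks below that level, and all its cells are marked above it. Then $\chi^i(t)=e^i(\nu_j^i(t)\Delta_{j-1})$, and the marks above level $j$ have total rate at most $2/\Delta_j$.

For $i\in\mathcal B$ we have $\tau_i>H$. Choose a power of two $\theta_i\in(\tau_i/4,\tau_i/2]$ and the level with $\Delta_{j-1}\le\theta_i<\Delta_j$. Mark the cells that start at multiples of $\theta_i$. By (B.2), the charge is at most $2\bar e^i$. The total rate of marks is at most $1/\theta_i+2/\Delta_j\le8/\tau_i$.

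For $i\notin\mathcal B$, let $j\ge1$ be least with $\tau_i\le\Delta_j/H$. Then $j\le J$, and $\tau_i\ge H\Delta_{j-1}$ if $j\ge2$. In every level-$j$ block, mark the first cell and each cell containing a sample of the shifted schedule. The expected total rate of marks is at most $1/\tau_i+3/\Delta_j\le(1+3/H)/\tau_i$. Moreover,

$$\chi^i(t)\le e^i\big(a^i(t)+D_i\big),\qquad D_i=2(\Delta_{j-1}-1)\le2\tau_i/H .$$

If $a^i(t)\ge kD_i$, this charge is at most the corresponding term of (B.1). The opposite event has probability at most $2k/H$. On that event $a^i(t)+D_i\le(k+1)D_i\le\tau_i/2$, so the charge is at most $2\bar e^i$ by (B.2).

*Step 4: counting instants and price.* It follows that $\sum_i\chi^i(t)\le\mathbf 1+z(t)$, where

$$z(t)=2\sum_{i\in\mathcal B}\bar e^i+2\sum_{i\notin\mathcal B:\ a^i(t)<kD_i}\bar e^i .$$

By (B.3),

$$\mathbb E\,\mathbf 1^\top z(t)\le\frac{2(p+1)+4kp}{H}\le\frac{8kp}H\le\frac1{k^2}.$$

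Markov's inequality shows that each instant satisfies $\sum_i\chi^i(t)\le(1+1/k)\mathbf 1$ with probability at least $1-1/k$. The number $g$ of such instants therefore has $\mathbb E\,g\ge(1-1/k)\Delta_J$.

Again by (B.3), the expected price is at most

$$\Big(1+\frac{3+8(p+1)}H\Big)C'\Delta_J\le\Big(1+\frac1k\Big)C'\Delta_J .$$

Some shift thus has $g\ge1$ and

$$\frac{\text{price}}g\le\frac{k(k+1)}{(k-1)^2}\,C(1)\le\Big(1+\frac8k\Big)C(1)\le(1+\varepsilon)C(1).\qquad∎$$
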